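\documentclass[prb,nofootinbib,raggedfooter]{revtex4}
\usepackage{amsfonts,amsmath}

\begin{document}

\title{An elementary proof of the Painlev\'e V representation\\
of the Ginibre replica partition function}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
For an $N\times N$ complex Ginibre matrix ${\cal H}$ and real $n>-1$,
the replica partition function ${\mathbb E}\,|\det(z-{\cal H})|^{2n}$
is expressed through a solution of the $\sigma$-form of Painlev\'e V
[E.~Kanzieper, cond-mat/0312006]. We give a short proof of this
theorem, including the boundary condition, for all $N\ge1$ and all
real $n>-1$. One integration by parts in the complex plane produces two
polynomials orthogonal to the same hyperplane. The Painlev\'e equation
follows from their linear dependence and from two evaluations of their
scalar product. No result from the theory of Painlev\'e equations is
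used. We also characterise the solution by its behaviour at the origin,
recover the exact level density from the replica limit, and derive the
Toda lattice equation in the replica index for real $n>0$.
\end{abstract}

\maketitle

\section{Introduction}

\textbf{\emph{Why a real replica index is needed.}}---The mean density
of the complex eigenvalues of an $N\times N$ random matrix ${\cal H}$
is encoded in the replica partition function
\begin{equation}
\label{Z}
Z_n={\mathbb E}\,\bigl|\det(z-{\cal H})\bigr|^{2n}.
\end{equation}
Indeed, $\partial_nZ_n$ at $n=0$ is the mean of
$\ln|\det(z-{\cal H})|^2$, and
$\partial_z\partial_{\bar z}\ln|z|^2=\pi\delta^2(z)$. Fermionic field
theory evaluates (\ref{Z}) at positive integers $n$ \cite{NK}, whereas
the derivative requires a formula valid on an interval around $n=0$.

For the Ginibre Unitary Ensemble (GinUE), Kanzieper \cite{K} proved
such a formula: for every real $n>-1$, the logarithmic derivative of
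$Z_n$ is given by a fifth Painlev\'e transcendent in which $n$ and $N$
are parameters. This is the theorem we prove again. Reference \cite{K}
also uses Painlev\'e formulae at non-integer $n$ for the large-$N$ edge
and two-point partition functions. These are stated there as
assumptions, and we do not consider them.

\textbf{\emph{Earlier proofs.}}---The proofs known to us transform
$Z_n$ into an object whose differential equation has been established
elsewhere. In Ref.~\cite{K}, $Z_n$ is written as a determinant of
Bessel integrals and then as a determinant of Laguerre functions.
Special function identities and row operations turn the latter into a
$\tau$-function of Okamoto's theory \cite{O}, in the form given by
Forrester and Witte \cite{FW}. Dea\~no and Simm \cite{DS} reach a
$\tau$-function of Ref.~\cite{FW} through an average over the unitary
group. Their route relies on replacing planar integrals by contour
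integrals, as in Refs.~\cite{BBLM,WW}.

At positive integers $n$ there is another way. The duality of
Ref.~\cite{NK} relates $Z_n$ to a gap probability of the $n\times n$
Laguerre ensemble. The Painlev\'e equation for that probability was
found by Tracy and Widom \cite{TW} from Fredholm determinants. Basor
and Chen \cite{BC} rederived it from ladder operators and their three
compatibility conditions. On this route the passage to non-integer $n$
is a further step.

\textbf{\emph{A direct argument.}}---We work with the eigenvalue
integral as it stands and derive the differential equation itself. The
argument takes place in the space of polynomials of degree at most $N$,
and is the same for integer and non-integer $n$. Apart from calculus
and linear algebra, it uses Ginibre's eigenvalue density and, for the
boundary condition only, the classical expansion of Kummer's function
at large argument.

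Three ingredients have precedents. The Toda relation in the matrix
size, Eq.~(\ref{toda}) below, is standard for normal matrix models
\cite{CZ}. Planar integration by parts was applied to the present
weight by Byun, Lee and Yang \cite{BLY}, who obtained a
Christoffel--Darboux identity from it. Reaching a $\sigma$-form from
the sum, difference and product of two quantities is the last step in
the proof of Theorem~6 of Basor and Chen \cite{BC}. What we add is the
argument of Sec.~\ref{Sec.PV}, which reads the sum and the product off
a single pair of polynomials.

Section~\ref{Sec.Def} states the theorem.
Sections~\ref{Sec.Z}--\ref{Sec.PV} prove it, and Sec.~\ref{Sec.Limit}
takes the replica limit. Section~\ref{Sec.Disc} compares the proof with
the earlier ones. The Appendix, which the proof does not need, derives
the Toda lattice equation in $n$.

\section{Ginibre unitary ensemble: Definitions and the theorem}
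\label{Sec.Def}

\textbf{\emph{Preliminaries.}}---A matrix ${\cal H}\in{\rm GinUE}_N$
has density $\pi^{-N^2}\exp(-{\rm tr}\,{\cal H}{\cal H}^\dagger)$ on
${\mathbb C}^{N\times N}$. Its eigenvalues have the joint density
\cite{G}
\begin{equation}
\label{jpdf}
P_N(z_1,\dots,z_N)=\frac{1}{\pi^N\prod_{k=1}^N k!}\,
\prod_{j<k}|z_j-z_k|^2\prod_{j=1}^N e^{-|z_j|^2}
\end{equation}
with respect to area measure. By rotation invariance, (\ref{Z}) depends
on $z$ only through $t=z\bar z$. We denote it by $Z_n(t;N)$ and put
$Z_n(t;0)=1$. A prime always means $d/dt$.

\textbf{\emph{Theorem}} (Kanzieper \cite{K}).---{\it Let $N\ge1$ be an
integer and let $n>-1$ be real. Then, for all $t\ge0$,
\begin{equation}
\label{rep}
Z_n(t;N)=\left(\prod_{k=1}^N\frac{\Gamma(n+k)}{\Gamma(k)}\right)
e^{nt}\exp\left(\int_0^t\frac{\sigma(u)}{u}\,du\right),
\end{equation}
where $\sigma$ is real analytic on $[0,\infty)$, vanishes at $t=0$, and
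satisfies the Jimbo--Miwa--Okamoto form of Painlev\'e V,
\begin{equation}
\label{PV}
(t\sigma'')^2-(N\sigma')^2-(\sigma-t\sigma')
\left[\sigma-t\sigma'+4\sigma'\left(\sigma'+n+\frac N2\right)\right]=0,
\end{equation}
together with the boundary condition}
\begin{equation}
\label{bc}
\sigma(t)=-nt+nN-\frac{n^2N}{t}+{\cal O}(t^{-2}),\qquad t\to+\infty.
\end{equation}

The constant factor in (\ref{rep}) is left out in Ref.~\cite{K}, as it
does not affect the replica limit.

\section{Replica partition functions at real index}

\subsection{Replica partition functions and orthogonal polynomials}
\label{Sec.Z}

In the variables $\xi_j=z-z_j$, each eigenvalue in the average
(\ref{Z}) carries the weight $w$ defined below, to which we attach a
scalar product:
\begin{equation}
\label{w}
w(\xi)=\frac1\pi\,|\xi|^{2n}e^{-|\xi-z|^2},\qquad
\langle f,g\rangle=\int_{\mathbb C}f(\xi)\,\overline{g(\xi)}\,
w(\xi)\,d^2\xi .
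\end{equation}
For $n>-1$ it is finite and positive definite on polynomials. Let
\begin{equation}
p_k(\xi)=\xi^k-s_k\,\xi^{k-1}+\cdots,\qquad
\langle p_j,p_k\rangle=h_k\,\delta_{jk},\qquad s_0=0,
\end{equation}
be the monic orthogonal polynomials. By the Gram--Schmidt construction,
their coefficients are smooth in $z$, and are real when $z$ is real.
Writing the Vandermonde determinant in (\ref{jpdf}) as
$\pm\det[p_{k-1}(\xi_j)]$ and integrating term by term gives
\begin{equation}
\label{prod}
Z_n(t;N)=\prod_{k=0}^{N-1}\frac{h_k}{k!}.
\end{equation}
In particular, each $h_k$ is a function of $t$.

In the integral for $e^{Nt}Z_n$, the variable $z$ occurs only in the
factor $\exp(\bar zS+z\bar S)$, where $S=\sum_j\xi_j$. Averaging over a
common rotation of the $\xi_j$ replaces this factor by
$\sum_{m\ge0}t^m|S|^{2m}/(m!)^2$. The sum is bounded by
$\exp(2|t|^{1/2}|S|)$, so $Z_n(t;N)$ is holomorphic in $(n,t)$ for
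${\rm Re}\,n>-1$ and $t\in{\mathbb C}$. It is positive for real $n>-1$
and $t\ge0$. Hence
\begin{equation}
\label{sigma}
\sigma_N(t)=t\,\frac{d}{dt}\ln Z_n(t;N)-nt
=\sum_{k=0}^{N-1}a_k-nt,\qquad a_k=\frac{t\,h_k'}{h_k},
\end{equation}
is analytic on $[0,\infty)$ and vanishes at the origin. At $z=0$ we
have $p_k=\xi^k$ and $h_k=\Gamma(n+k+1)$. This proves (\ref{rep}) with
$\sigma=\sigma_N$, and leaves (\ref{PV}) and (\ref{bc}). We abbreviate
\begin{equation}
r=\frac{h_N}{h_{N-1}},\qquad v=\sigma-t\sigma'.
\end{equation}

\subsection{The Toda relation in the matrix size}

We differentiate two orthogonality relations, using
$\partial_{\bar z}w=(\xi-z)w$ and $\partial_zw=(\bar\xi-\bar z)w$.
Since $p_k$ is monic, its derivatives in $z$ and $\bar z$ have degree
less than $k$. Therefore
\begin{equation}
z\,h_k'=\partial_{\bar z}\langle p_k,p_k\rangle
=\langle(\xi-z)p_k,p_k\rangle=(s_{k+1}-s_k-z)\,h_k .
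\end{equation}
Multiplying by $\bar z/h_k$, and then summing over $k<N$, we get
\begin{equation}
\label{as}
a_k=\bar z\,(s_{k+1}-s_k-z),\qquad \bar z\,s_N=\sigma+(N+n)\,t .
\end{equation}
In the same way,
\begin{equation}
0=\partial_z\langle p_N,p_{N-1}\rangle
=-(\partial_zs_N)\,h_{N-1}+\langle p_N,(\xi-z)p_{N-1}\rangle .
\end{equation}
The last scalar product equals $h_N$, so $\partial_zs_N=r$. Apply
$\partial_z$ to the second equation in (\ref{as}), and then use
$tr'/r=a_N-a_{N-1}$. The result is
\begin{equation}
\label{toda}
r=\sigma'+N+n,\qquad r\,(a_N-a_{N-1})=t\sigma'' .
\end{equation}
This expresses the difference of $a_N$ and $a_{N-1}$ through $\sigma$.
We now find their product and their sum.

\subsection{Replica partition functions and Painlev\'e V}
\label{Sec.PV}

From here on we take $z=\sqrt t>0$. Identities in $t$ extend to $t=0$
by continuity.

\textbf{\emph{Integration by parts.}}---For polynomials $f$ and $g$,
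the integral of $\partial_\xi(\xi f\bar g\,w)$ over the plane is zero.
Indeed, $w$ has Gaussian decay, and the boundary term on the circle
$|\xi|=\epsilon$ is ${\cal O}(\epsilon^{2n+2})$, which tends to zero
because $n>-1$. Carrying out the differentiation gives
\begin{equation}
\label{ibp}
\langle\xi f,(\xi-z)g\rangle
=\langle\xi\,\partial_\xi f+(n+1)f,\,g\rangle .
\end{equation}
For the operator $L=\xi\partial_\xi+z\xi$, this reads
$\langle Lf,g\rangle=\langle\xi f,\xi g\rangle-(n+1)\langle f,g\rangle$.
Thus $L$ is symmetric. It raises degrees by one, so
$\langle Lp_N,p_k\rangle=\langle p_N,Lp_k\rangle$ vanishes for $k<N-1$
and equals $zh_N$ for $k=N-1$. The coefficient of $p_N$ in $Lp_N$ is
$N+z(s_{N+1}-s_N)$. By (\ref{as}), therefore,
\begin{equation}
\label{three}
\xi\,\partial_\xi p_N+z\xi\,p_N
=z\,p_{N+1}+(N+t+a_N)\,p_N+zr\,p_{N-1}.
\end{equation}

\textbf{\emph{Two polynomials orthogonal to a hyperplane.}}---Define
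\begin{align}
\label{A}
A&=z\bigl[(\xi-z)p_N-p_{N+1}\bigr]
  =(N+a_N)\,p_N+zr\,p_{N-1}-\xi\,\partial_\xi p_N,\\
\label{B}
B&=r(\xi-z)\,p_{N-1}-(N+n)\,p_N,
\end{align}
where the second form of $A$ comes from (\ref{three}). Both polynomials
have degree at most $N$.

{\it Both are orthogonal to $\xi,\xi^2,\dots,\xi^N$.} To see this, put
$f=\xi^{j-1}$ in (\ref{ibp}), which gives
$\langle\xi^j,(\xi-z)g\rangle=(j+n)\langle\xi^{j-1},g\rangle$. For
$1\le j\le N$ it follows that
\begin{align*}
\langle\xi^j,A\rangle&=z(j+n)\langle\xi^{j-1},p_N\rangle
 -z\langle\xi^j,p_{N+1}\rangle=0,\\
\langle\xi^j,B\rangle&=r(j+n)\langle\xi^{j-1},p_{N-1}\rangle
 -(N+n)\langle\xi^j,p_N\rangle
 =(N+n)(rh_{N-1}-h_N)\,\delta_{jN}=0 .
\end{align*}

In the orthogonal basis, the two polynomials begin with
\begin{equation}
\label{top}
A=a_N\,p_N-\frac vz\,p_{N-1}+\cdots,\qquad
B=\sigma'\,p_N+\frac{r\,a_{N-1}}{z}\,p_{N-1}+\cdots,
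\end{equation}
where the dots stand for terms of degree less than $N-1$. For $A$, note
that $Np_N-\xi\partial_\xi p_N=-s_N\,p_{N-1}+\cdots$, and that
$z(zr-s_N)=-v$ by (\ref{as}) and (\ref{toda}). For $B$, note that
$(\xi-z)p_{N-1}=p_N+(a_{N-1}/z)\,p_{N-1}+\cdots$ by (\ref{as}), and
that $r-N-n=\sigma'$.

\textbf{\emph{The product.}}---The span of $\xi,\dots,\xi^N$ has
codimension one among the polynomials of degree at most $N$. Hence $A$
and $B$ are linearly dependent, and the determinant of the four
coefficients in (\ref{top}) vanishes:
\begin{equation}
\label{product}
r\,a_N\,a_{N-1}=-v\,\sigma' .
\end{equation}

\textbf{\emph{The sum.}}---In $\langle A,B\rangle$ we may drop any
combination of $\xi,\dots,\xi^N$ from one of the two factors. Drop
$-\xi\partial_\xi p_N$ from (\ref{A}), or else drop $r\xi p_{N-1}$ from
(\ref{B}). With (\ref{top}), the two choices give
\begin{align*}
\langle A,B\rangle&=\bigl\langle(N+a_N)p_N+zr\,p_{N-1},\,B\bigr\rangle
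 =h_N\bigl[(N+a_N)\,\sigma'+r\,a_{N-1}\bigr],\\
\langle A,B\rangle&=-\bigl\langle A,\,(N+n)p_N+zr\,p_{N-1}\bigr\rangle
 =h_N\bigl[v-(N+n)\,a_N\bigr].
\end{align*}
Equating them and using $\sigma'+N+n=r$, we obtain
\begin{equation}
\label{sum}
r\,(a_N+a_{N-1})=v-N\sigma' .
\end{equation}

\textbf{\emph{The Painlev\'e equation.}}---Apply
$(x-y)^2=(x+y)^2-4xy$ to $x=ra_N$ and $y=ra_{N-1}$. By (\ref{toda}),
(\ref{product}) and (\ref{sum}),
\begin{equation}
(t\sigma'')^2=(v-N\sigma')^2+4v\sigma'(\sigma'+N+n)
=(N\sigma')^2+v\left[v+4\sigma'\left(\sigma'+n+\frac N2\right)\right].
\end{equation}
This is (\ref{PV}).

\textbf{\emph{The boundary condition.}}---Write ${\cal O}_*(t^{-2})$
for a function whose $j$-th derivative is ${\cal O}(t^{-2-j})$ as
$t\to+\infty$, for every $j\ge0$. We show by induction that
\begin{equation}
\label{ak}
a_k=n-\frac{n^2}{t}+{\cal O}_*(t^{-2}),\qquad k=0,1,2,\dots
\end{equation}
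For $k=0$, the series of Sec.~\ref{Sec.Z} gives
\begin{equation}
h_0=e^{-t}\sum_{m\ge0}\frac{\Gamma(n+m+1)}{(m!)^2}\,t^m
=\Gamma(n+1)\,e^{-t}\,{}_1F_1(n+1;1;t)
=t^n\left(1+\frac{n^2}{t}+{\cal O}(t^{-2})\right).
\end{equation}
The last step is the standard expansion of Kummer's function
(Ref.~\cite{DLMF}, Sec.~13.7), valid uniformly in $|\arg t|\le\pi/4$.
Cauchy's estimates allow us to differentiate it any number of times on
the real axis, and (\ref{ak}) follows for $k=0$.

Suppose that (\ref{ak}) holds for all $k<N$. Then (\ref{sigma}) gives
(\ref{bc}), with remainder ${\cal O}_*(t^{-2})$. Consequently
$t\sigma''={\cal O}_*(t^{-2})$ and, by (\ref{toda}),
$r=N+{\cal O}_*(t^{-2})$. Thus $a_N=a_{N-1}+t\sigma''/r$ satisfies
(\ref{ak}) too. This establishes (\ref{bc}) for every $N\ge1$ and
completes the proof of the theorem.

\subsection{Behaviour at the origin and the replica limit}
\label{Sec.Limit}

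\textbf{\emph{Identifying the solution.}}---For $N\ge1$ and real
$n>-1$, the function $\sigma_N$ is the only solution of (\ref{PV}) that
is analytic at $t=0$ and has the form
\begin{equation}
\label{origin}
\sigma_N(t)=-C_N\,t^{N+1}+{\cal O}(t^{N+2}),\qquad
C_N=\frac{n(n+1)\cdots(n+N)}{N!\,(N+1)!}.
\end{equation}

To prove this, let an analytic solution begin with $c\,t^m$, where
$c\ne0$ and $m\ge1$. The coefficient of $t^{2m-2}$ in (\ref{PV}) is
$c^2m^2[(m-1)^2-N^2]$, so $m=N+1$. Hence every $\sigma_N$ has the form
(\ref{origin}) with some constant $C_N$. Also $\sigma_0=-nt$, so
$C_0=n$. Now (\ref{toda}) can be written as
\begin{equation}
t\sigma_N''=(\sigma_N'+N+n)\,(\sigma_{N+1}-2\sigma_N+\sigma_{N-1}).
\end{equation}
Its terms of order $t^N$ give $N(N+1)C_N=(N+n)C_{N-1}$, which yields
the stated value of $C_N$.

For uniqueness, suppose that two analytic solutions of the form
(\ref{origin}) first differ by a term $b\,t^m$, with $b\ne0$ and
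$m>N+1$. The left-hand sides of (\ref{PV}) then differ at order
$t^{N+m-1}$ by $-2N(N+1)\,C_N\,b\,m(m-N-1)$. This is impossible if
$n\ne0$. If $n=0$, both solutions are ${\cal O}(t^{N+2})$, so they
vanish identically by the preceding paragraph.

\textbf{\emph{Density of states.}}---As in Ref.~\cite{K}, we expand
(\ref{PV}) in $n$. By Sec.~\ref{Sec.Z}, $Z_n$ is jointly analytic in
$(n,t)$, and $Z_0=1$. Hence $\sigma=nf+{\cal O}(n^2)$ with $f$ analytic
on $[0,\infty)$, and derivatives in $n$ and $t$ may be interchanged.
The mean eigenvalue density is therefore
\begin{equation}
R_1(z;N)=\frac1\pi\,\partial_z\partial_{\bar z}\,
{\mathbb E}\ln|\det(z-{\cal H})|^2
=\lim_{n\to0}\frac{1}{\pi n}\,\partial_z\partial_{\bar z}Z_n
=\frac{1+f'(t)}{\pi}.
\end{equation}
The terms of order $n^2$ in (\ref{PV}) give
$(tf'')^2=[f+(N-t)f']^2$. By analyticity, $tf''=\pm[f+(N-t)f']$ with
the same sign for all $t$. Equation (\ref{origin}) gives
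$f=-t^{N+1}/(N+1)!+\cdots$, which selects the plus sign.
Differentiating once, we find $tf'''=(N-1-t)f''$, and so
$f''=-t^{N-1}e^{-t}/\Gamma(N)$. Since $f'(0)=0$,
\begin{equation}
R_1(z;N)=\frac{1}{\pi\Gamma(N)}\int_{z\bar z}^\infty u^{N-1}e^{-u}\,du
=\frac{\Gamma(N,z\bar z)}{\pi\,\Gamma(N)},
\end{equation}
which is Ginibre's finite-$N$ density \cite{G}.

\section{Discussion}
\label{Sec.Disc}

The Painlev\'e equation (\ref{PV}) is the condition that the difference
(\ref{toda}), the product (\ref{product}) and the sum (\ref{sum}) of
$a_N$ and $a_{N-1}$ be consistent. The difference comes from
differentiating orthogonality relations in $z$ and $\bar z$. The
product and the sum come from (\ref{ibp}), whose first argument
$\xi f$ must vanish at the singular point of the weight. This single
linear condition is the source of the hyperplane in Sec.~\ref{Sec.PV}.
The replica index enters the algebra only as a coefficient in
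(\ref{ibp}), so no continuation from the integers is required.

Compared with Refs.~\cite{K,DS}, the proof dispenses with both the
transformation of $Z_n$ into a known $\tau$-function and the theory
that supplies the equation for that $\tau$-function. Compared with the
route through Refs.~\cite{NK,BC}, it needs no duality, no
Christoffel--Darboux formula and no compatibility conditions for ladder
operators. As in Ref.~\cite{BC}, the second-order equation appears
directly, without integrating one of third order.

The recurrence (\ref{three}) has a known counterpart on the real line.
Since $L=e^{-z\xi}\,\xi\partial_\xi\,e^{z\xi}$, the moments
$\langle L^j1,1\rangle$ are those of the weight
$e^{-t}\,\Gamma(n+m+1)\,t^m/(m!)^2$ on $m=0,1,2,\dots$ This is a
generalised Meixner weight, whose connection with Painlev\'e V is
studied in Ref.~\cite{C}. We have not used that connection.

\appendix
\section{The Toda lattice equation in the replica index}

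Let $\tau_n(t)=e^{-nt}\,t^{-n(n+N)}Z_n(t;N)$. We show that, for
$N\ge1$, $t>0$ and real $n>0$,
\begin{equation}
\label{todan}
\tau_n\tau_n''-(\tau_n')^2=n^2\,\tau_{n+1}\,\tau_{n-1}.
\end{equation}
At integer $n$, multiplying $\tau_n$ by $\prod_{j=0}^{n-1}(j!)^2$
removes the factor $n^2$ and gives the semi-infinite Toda lattice of
Ref.~\cite{K}. Since $t^2(\ln Z_n)''=-v$, Eq.~(\ref{todan}) is
equivalent to
\begin{equation}
\label{goal}
n^2\,\frac{Z_{n+1}Z_{n-1}}{Z_n^2}=n(n+N)-v .
\end{equation}

Take $z=\sqrt t$. For $n>0$ the function $\xi^{-1}$ has finite norm.
Let $Q$ be $\xi^{-1}$ minus its orthogonal projection on the
polynomials of degree less than $N-1$. Let
$K=\sum_{k=0}^Np_k(0)\,p_k/h_k$, so that $\langle F,K\rangle=F(0)$ for
every polynomial $F$ of degree at most $N$.

Write $D[i,j]$ for the Gram determinant of $\xi^i,\dots,\xi^j$, with
$D[0,-1]=1$. Then $D[0,j]=h_0\cdots h_j$. By (\ref{prod}),
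$Z_{n+i}=D[i,N-1+i]/\prod_{k<N}k!$ for $i=0,\pm1$. The number $K(0)$ is
the $(0,0)$ entry of the inverse Gram matrix of $1,\dots,\xi^N$, and
$\langle Q,Q\rangle$ is the squared distance from $\xi^{-1}$ to the
span of $1,\dots,\xi^{N-2}$. Hence
\begin{equation}
\label{gram}
K(0)=\frac{D[1,N]}{D[0,N]}=\frac{Z_{n+1}}{h_N\,Z_n},\qquad
\langle Q,Q\rangle=\frac{D[-1,N-2]}{D[0,N-2]}
=\frac{h_{N-1}\,Z_{n-1}}{Z_n}.
\end{equation}

Identity (\ref{ibp}) now holds also when $f$ and $g$ have simple poles
at the origin, since the boundary term is then
${\cal O}(\epsilon^{2n})$. With $F=\xi f$ it reads
\begin{equation}
\label{ibp2}
\langle F,(\xi-z)g\rangle=\langle\partial_\xi F+nF/\xi,\,g\rangle .
\end{equation}
Put $\psi_k=n\langle\xi^{-1},p_k\rangle$. The choices $F=g=p_k$ and
$F=p_N$, $g=p_{N-1}$ give, respectively,
\begin{equation}
z\,p_k(0)\,\psi_k=a_kh_k,\qquad
p_N(0)\,\psi_{N-1}=h_N-(N+n)h_{N-1}=\sigma'h_{N-1}.
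\end{equation}

Finally, take $F=K$ and $g=Q$ in (\ref{ibp2}). The scalar product
$\langle p_k,Q\rangle$ is zero for $k<N-1$ and equals $\psi_k/n$
otherwise. The polynomial $\xi Q$ has degree less than $N$ and equals
$1$ at the origin, so $\langle K,\xi Q\rangle=1$. Up to a polynomial of
degree less than $N-1$, the function $\partial_\xi K+nK/\xi$ equals
$nK(0)\,Q+(N+n)\,p_N(0)\,p_{N-1}/h_N$. Thus (\ref{ibp2}) becomes
\begin{equation}
1-\frac{a_N+a_{N-1}}{n}
=nK(0)\,\langle Q,Q\rangle+\frac{(N+n)\,\sigma'}{nr}.
\end{equation}
Multiply by $nr$ and use (\ref{gram}), (\ref{sum}) and (\ref{toda}):
\begin{equation}
n^2\,\frac{Z_{n+1}Z_{n-1}}{Z_n^2}
=nr-(v-N\sigma')-(N+n)\,\sigma'=n(n+N)-v .
\end{equation}
This is (\ref{goal}).

\end{document}
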